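\documentclass[11pt,runningheads]{llncs}
\usepackage{amsmath,amssymb,natbib,geometry}

\newcommand{\rej}{\mathcal R}
\newcommand{\acc}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\h}{\mathfrak h}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof That Naive Buyers Can Lower Revenue in Repeated Sales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Naive Buyers Can Lower Revenue in Repeated Sales}
\institute{}
\maketitle

\begin{abstract}
A seller without commitment power posts prices to a returning buyer, who is either forward-looking (``sophisticated'') or myopic (``naive''). Patel, Pountourakis, and Taggart studied the threshold equilibria of the two-period game when the buyer's value is independent of their sophistication and has an atomless, fully supported distribution on $[0,1]$ with a differentiable, strictly concave revenue curve. They showed that near full sophistication, equilibrium keeps its fully-sophisticated structure and revenue strictly increases with the share of sophisticated buyers. We give a short, self-contained proof of both statements at full strength, with an explicit neighborhood. The proof expresses revenue as the value of a two-variable optimization problem whose feasible set and objective both grow with sophistication.

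We also shorten the proof of their infinite-horizon revenue guarantee. This part assumes their two equilibrium properties, together with a convention on supports that their proof uses implicitly and that is automatic for finitely many values.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A seller who records purchases can use them to set later prices. A buyer who understands this has a reason to turn down offers below their value, and a seller who cannot commit to future prices loses revenue as a result. It is natural to expect the seller to do better when some buyers fail to think ahead.

\citet{ppt25} showed that over two periods the opposite can be true. Starting from a fully sophisticated population, adding a few naive buyers strictly lowers the seller's revenue. The difficulty in proving this is that naive buyers force the seller to randomize after a rejection. The original proof determines this mixed strategy, constructs the first-round price as an implicit function of the population mix, and differentiates revenue along that function.

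This paper shows that these steps can be skipped. We replace the seller's indifference condition with an inequality, and the dependence on the population mix can then be read off directly.

\subsection{Model and Contributions}

The buyer has a fixed private value $v$ and is sophisticated with probability $\mu$. The seller posts one price per period. A naive buyer purchases whenever the price is at most $v$, while a sophisticated buyer maximizes total utility. We study perfect Bayesian equilibria (PBE).

\paragraph{Results: Short Time Horizon}
Our main contribution is a new proof of Theorems 2 and 3 of \citet{ppt25}. As there, we consider threshold equilibria of the two-period game, with values independent of sophistication and a strictly concave revenue curve (Assumption~\ref{ass:regular}). Theorem~\ref{thm:robust} says that above an explicit cutoff $\mu_F<1$, every equilibrium is {\em sophisticated-focused}: the price following a purchase is at least the first-round threshold. Theorem~\ref{thm:mono} says that starting from any sophisticated-focused equilibrium, raising $\mu$ strictly raises revenue.

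The proof defines a set of {\em feasible} pairs of a price and a threshold, and gives each pair a value. Every sophisticated-focused equilibrium earns the value of some feasible pair, and every equilibrium earns at least the value of every feasible pair. Raising $\mu$ keeps a pair feasible and raises its value, which gives monotonicity. One trivially feasible pair, with price zero, gives the cutoff. We take no derivative or limit in $\mu$, never compute the seller's mixed strategy, and do not use the known solution for $\mu=1$.

\paragraph{Results: Long Time Horizon}
For the discounted infinite-horizon game, Theorem 5 of \citet{ppt25} bounds revenue from below in threshold equilibria with {\em naive-justified prices} and {\em revenue above baseline}. We reprove this bound as Theorem~\ref{thm:long}, under the same two properties and a support convention stated in Section~\ref{sec:long}. The simplification here is modest. We keep their two-offer deviation and analyze it one buyer at a time, which removes the need for thresholds.

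\subsection{Related Work}

Repeated sales without commitment go back to \citet{ht88} and \citet{s93}, and were taken up in computer science by \citet{dps19} and \citet{ilpt17}. For two periods and $\mu=1$, \citet{dps19} reduce equilibrium to a one-variable maximization. Our optimization problem can be viewed as an extension of theirs. They also observe that a threshold at or below the monopoly price beats the one-period monopoly revenue, and we use the same comparison.

The closest work is \citet{ppt25}, which contains the only earlier proofs of these theorems that we know of. Several of our ingredients come from that paper: holding the threshold fixed as $\mu$ varies, the slope test in Lemma~\ref{lem:basic}, evaluating post-rejection revenue at the higher optimal price (and hence formula~(\ref{eq:value})), and ruling out high thresholds by their low revenue. We prove everything we use. The new step is the relaxation to feasible pairs in Section~\ref{sec:feasible}, which replaces their construction and analysis of the first-round price as a function of $\mu$.

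Passing from equilibrium conditions to a relaxed problem is a familiar method. \citet{by21} use it to bound revenue from above in a two-period pricing game with evolving values. Our comparison of two thresholds in Lemma~\ref{lem:lower} is a standard increasing-differences argument \citep{topkis98}, and a related comparison underlies Lemma 7 of \citet{ppt25}.

\section{Notation and Preliminaries}
\label{sec:prelims}

\paragraph{Game Description}
The buyer is sophisticated with probability $\mu$ and naive otherwise. Their value $v\ge0$ is drawn once, from $F^S$ or $F^N$ respectively, and $F$ is its unconditional CDF. The seller observes neither the value nor the sophistication. In each round the seller posts a nonnegative price $p$, possibly at random. A purchase gives $p$ to the seller and $v-p$ to the buyer. Both discount by a factor $\delta$ per round.

\paragraph{Equilibrium}
In a PBE, the seller and the sophisticated buyer act optimally after every history, and the seller's beliefs follow Bayes' rule wherever it applies. In a {\em threshold} PBE, each offer is accepted by exactly those sophisticated buyers whose value is at least some history-dependent threshold.

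\subsection{Short-Horizon Setting}

Until Section~\ref{sec:long} there are two rounds, $\delta=1$, $F^S=F^N=F$, and $\mu\in(0,1]$. ``Equilibrium'' means threshold PBE. Our statements concern all equilibria. Existence is a separate result \citep[Theorem 1]{ppt25}, which we do not use.

\begin{assumption}\label{ass:regular}
$F$ is atomless with support $[0,1]$, and $R(x)=x(1-F(x))$ is differentiable and strictly concave on $[0,1]$.
\end{assumption}

This covers the original hypothesis $R''<0$. Let $p^*\in(0,1)$ maximize $R$, and let $R^*=R(p^*)$.

We never normalize posteriors. Instead we use
\[
Q_s(x)=x\,(F(s)-F(x))^+,
\]
the revenue that price $x$ collects from values below $s$. For $s\in(0,1]$ and $x\in[0,s]$ we have $Q_s(x)=R(x)-x(1-F(s))$, which is strictly concave and vanishes at $0$ and $s$. So $Q_s$ has negative left derivative at $s$. It also has a unique maximizer $p^*_{\le s}\in(0,s)$, which solves $R'(x)=1-F(s)$. Hence $p^*_{\le s}$ is strictly increasing in $s$ and at most $p^*$. Write $Q^*_s>0$ for the maximum value.

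Let $p_1$ be the first-round price and $t$ the threshold response. We take $t\in[0,1]$, with $t=1$ covering the case where all sophisticated buyers reject. All buyers are price-takers in round 2. A price $x$ offered after a reject or an accept therefore contributes, respectively,
\begin{align}
Q^\rej(x)&=\mu\, Q_t(x)+(1-\mu)\,Q_{p_1}(x),\label{eq:rej}\\
Q^\acc(x)&=\mu\min\{R(x),\,x(1-F(t))\}+(1-\mu)\min\{R(x),\,x(1-F(p_1))\}\label{eq:acc}
\end{align}
to the seller's expected revenue.

\section{Short-Horizon Warmup: Linear Demand}
\label{sec:uniform}

The idea is easiest to see for $v\sim U[0,1]$. Nothing in this section is needed later.

Suppose $p_1\le t/2$. After a reject, prices above $p_1$ reach only sophisticated buyers. The best such price is $t/2$, which earns $\mu t^2/4$. A price $x\le p_1$ also reaches naive buyers, and earns $x(\mu t+(1-\mu)p_1-x)$. The seller is willing to post $t/2$ exactly when
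\[
p_1\le \frac{\sqrt\mu}{1+\sqrt\mu}\;t .
\]
If the seller posts $t/2$ after a reject and $t$ after an accept, total revenue is
\[
p_1(1-p_1)+\mu\,(t/2-p_1)^2+t(1-t).
\]
As $\mu$ grows, the constraint loosens and the objective rises. Maximizing with the constraint tight gives $(1+2\sqrt\mu)^2/(4+8\sqrt\mu+7\mu+2\mu^{3/2}-\mu^2)$, the equilibrium revenue computed by \citet{ppt25} for $\mu\ge0.630\ldots$. The next section shows that the same two monotonicity properties hold under Assumption~\ref{ass:regular}.

\section{Short Horizon: General Analysis}
\label{sec:general}

Section~\ref{sec:basic} identifies the sophisticated-focused thresholds. Section~\ref{sec:feasible} relates revenue to feasible pairs, and Section~\ref{sec:main} deduces the theorems.

\subsection{Basic Structural Results}
\label{sec:basic}

For each first-round price, on or off the path, an equilibrium prescribes a {\em continuation} $(p_1,p_2^\rej,p_2^\acc,t)$. The possibly random prices $p_2^\rej$ and $p_2^\acc$ maximize $Q^\rej$ and $Q^\acc$ whenever the corresponding decision has positive probability. Statements about these prices are meant almost surely. A sophisticated buyer's gain from accepting rather than rejecting $p_1$ is
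\[
D(v)=v-p_1+\E[(v-p_2^\acc)^+]-\E[(v-p_2^\rej)^+].
\]
Since $D$ is continuous, $D(t)\le0$ if $t>0$, and $D(t)\ge0$ if $t<1$. The equilibrium revenue is at least the revenue of each of its continuations, with equality on the path.

\begin{definition}\label{def:focused}
A continuation is {\em sophisticated-focused} if $0<t<1$ and $p_2^\acc\ge t$. An equilibrium is sophisticated-focused if its on-path continuations are.
\end{definition}

The requirement $0<t<1$ makes no difference on the path (Remark~\ref{rem:def}). Whether a continuation is sophisticated-focused will depend on the sign of
\[
S(t,\mu)=\mu(1-F(t))+(1-\mu)R'(t),\qquad 0<t<1,
\]
which is decreasing in $t$. Concavity and $R(0)=R(1)=0$ give $-R(t)/(1-t)\le R'(t)\le R(t)/t=1-F(t)$. The upper bound shows that $S$ is nondecreasing in $\mu$. The lower bound shows that
\begin{equation}\label{eq:slope}
S(t,\mu)\ \ge\ (1-F(t))\,\frac{\mu-t}{1-t}.
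\end{equation}

\begin{lemma}\label{lem:basic}
Every continuation satisfies the following.
\begin{enumerate}
\item If $t=0$, then $p_1=0$. If $t>0$, then $\E[p_2^\rej]\le p_1$.
\item If $0<t<1$, the continuation is sophisticated-focused if and only if $S(t,\mu)\ge0$. In that case $\E[p_2^\rej]=p_1$ and $p_2^\acc=\max(t,p^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $t=0$, then $0\le D(0)=-p_1$. If $t>0$, then $Q^\rej$ has a positive maximum, so $p_2^\rej$ is below both $1$ and $\max(p_1,t)$. For $t=1$, the inequality $D(1)\le0$ now gives $\E[p_2^\rej]\le p_1$.

Let $0<t<1$, so that $D(t)=0$ and both decisions have positive probability. We claim $p_1<t$. Otherwise every accepting buyer has value at least $t$, so $p_2^\acc\ge t$. Then $D(t)=0$ forces $p_1=t\le p_2^\rej$, contradicting $p_2^\rej<\max(p_1,t)$. Thus $p_1<t$ and $p_2^\rej<t$, and $D(t)=0$ reads
\[
p_1=\E[p_2^\rej]+\E[(t-p_2^\acc)^+].
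\]
This gives both claims about $\E[p_2^\rej]$.

By (\ref{eq:acc}), $Q^\acc$ is concave on $[0,1]$, equals $R$ on $[t,1]$, and has derivative $\mu(1-F(t))+(1-\mu)R'(x)$ on $(p_1,t)$. Its left derivative at $t$ is $S(t,\mu)$. If this is negative, every maximizer lies below $t$. Otherwise the derivative is positive on $(p_1,t)$, so $Q^\acc$ strictly increases on $[0,t]$ and its only maximizer is $\max(t,p^*)$. \qed
\end{proof}

\subsection{Feasible Prices and Thresholds}
\label{sec:feasible}

\begin{definition}
A pair $(p,t)$ with $0<t<1$ and $0\le p\le p^*_{\le t}$ is {\em feasible for $\mu$} if $S(t,\mu)\ge0$ and
\begin{equation}\label{eq:feasible}
(1-\mu)\,Q_p(x)\ \le\ \mu\,\big(Q^*_t-Q_t(x)\big)\qquad\text{for all }x\ge0.
\end{equation}
Its {\em value} is
\begin{equation}\label{eq:value}
W_\mu(p,t)=R(p)+\mu\,\big(Q^*_t-Q_t(p)\big)+R(\max(t,p^*)).
\end{equation}
\end{definition}

Condition (\ref{eq:feasible}) says that after a reject, moving the price away from $p^*_{\le t}$ gains no more from naive buyers than it loses from sophisticated ones. A feasible pair need not arise from any continuation.

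\begin{lemma}\label{lem:upper}
In a sophisticated-focused continuation, $(p_1,t)$ is feasible and the revenue is $W_\mu(p_1,t)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, $S(t,\mu)\ge0$ and $\E[p_2^\rej]=p_1$. So $Q^\rej$ has a maximizer $x\ge p_1$. There $Q_{p_1}(x)=0$, and hence
\[
\mu Q^*_t\le\max Q^\rej=\mu Q_t(x)\le\mu Q^*_t .
\]
It follows that $p^*_{\le t}=x\ge p_1$ and $\max Q^\rej=\mu Q^*_t$, which gives (\ref{eq:feasible}). Round 2 contributes $\mu Q^*_t$ after a reject and $R(\max(t,p^*))$ after an accept. Round 1 contributes
\begin{equation}\label{eq:first}
(1-\mu)R(p_1)+\mu\,p_1(1-F(t))=R(p_1)-\mu Q_t(p_1).
\end{equation}
These sum to $W_\mu(p_1,t)$. \qed
\end{proof}

Conversely, the seller can secure the value of any feasible pair by raising its price until the buyer must respond with its threshold.

\begin{lemma}\label{lem:lower}
If $(p_0,t)$ is feasible for $\mu$, then every equilibrium for $\mu$ has revenue at least $W_\mu(p_0,t)$.
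\end{lemma}

\begin{proof}
For a first-round price $p$ and threshold $s\in(0,1]$, let
\[
\Delta(p,s)=\max_{0\le x\le p}\big[\mu Q_s(x)+(1-\mu)Q_p(x)\big]-\mu Q^*_s .
\]
If these occur in a continuation, then $\Delta(p,s)\ge0$, because $\E[p_2^\rej]\le p$ means that $Q^\rej$ has a maximizer in $[0,p]$. If $(p,s)$ is feasible, then $\Delta(p,s)\le0$. Moreover,
\begin{equation}\label{eq:cross}
\Delta(p,s')<\Delta(p,s)\qquad\text{whenever } s<s'\le1 \text{ and } p\le p^*_{\le s}.
\end{equation}
Indeed, put $y=p^*_{\le s}$, which does not maximize $Q_{s'}$. For all $x\le y$,
\[
Q_{s'}(x)-Q_s(x)=x\,(F(s')-F(s))\le Q_{s'}(y)-Q_s(y)<Q^*_{s'}-Q^*_s .
\]

Now $\Delta(p_0,t)\le0\le\Delta(p^*_{\le t},t)$. By continuity, $\Delta(p,t)=0$ for some $p\in[p_0,p^*_{\le t}]$, and $p>0$ because $\Delta(0,t)<0$. Let the seller post $p$, and let $s$ be the threshold that the equilibrium prescribes. By Lemma~\ref{lem:basic}, $s>0$. We claim that $s=t$.

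If $s>t$, then (\ref{eq:cross}) gives $\Delta(p,s)<0$, which is impossible in a continuation. So $s\le t$, and $S(s,\mu)\ge S(t,\mu)\ge0$. By Lemmas~\ref{lem:basic} and~\ref{lem:upper}, the continuation is sophisticated-focused and $(p,s)$ is feasible. If $s<t$, then (\ref{eq:cross}) gives $\Delta(p,t)<\Delta(p,s)\le0$, contradicting the choice of $p$.

Posting $p$ therefore earns $W_\mu(p,t)$. This is at least $W_\mu(p_0,t)$, since only the term (\ref{eq:first}) depends on the price, and it increases on $[0,p^*_{\le t}]\subseteq[0,p^*]$. \qed
\end{proof}

\subsection{Main Results}
\label{sec:main}

The function $\mu\mapsto\mu\,(Q^*_{p^*}+2F(\mu))$ is continuous and strictly increasing, vanishes at $0$, and exceeds $2$ at $1$. Let $\mu_F\in(0,1)$ be the point where it equals $2$.

\begin{theorem}\label{thm:robust}
Under Assumption~\ref{ass:regular}, for every $\mu\in(\mu_F,1]$, every threshold PBE of the two-round game is sophisticated-focused. On the path, $p_1=\E[p_2^\rej]$ and $p_2^\acc=\max(t,p^*)$.
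\end{theorem}

\begin{theorem}\label{thm:mono}
Under Assumption~\ref{ass:regular}, let $0<\mu<\mu'\le1$. In the two-round game, every threshold PBE for $\mu'$ has strictly higher revenue than every sophisticated-focused threshold PBE for $\mu$. In particular, revenue is strictly increasing on $(\mu_F,1]$, whichever threshold equilibria are selected.
\end{theorem}

Our cutoff is not the smallest possible, but Theorem~\ref{thm:mono} gives monotonicity above any cutoff for which Theorem~\ref{thm:robust} holds.

\begin{proof}[Theorem~\ref{thm:robust}]
The pair $(0,p^*)$ is feasible for every $\mu$, since $Q_0\equiv0$ and $R'(p^*)=0$. By Lemma~\ref{lem:lower}, equilibrium revenue is at least
\begin{equation}\label{eq:floor}
W_\mu(0,p^*)=R^*+\mu Q^*_{p^*}.
\end{equation}
Consider a continuation that is not sophisticated-focused. If $t=0$, everyone accepts a price of zero, and the revenue is only $R^*$. Otherwise $t=1$ or $S(t,\mu)<0$, so $t\ge\mu$ by (\ref{eq:slope}). The first offer is then accepted with probability at most $1-\mu F(\mu)$. A buyer who accepts pays at most $2$ in expectation over both rounds, since their expected utility is nonnegative. Buyers who reject contribute at most $\max Q^\rej\le R^*$. The revenue is thus at most $R^*+2(1-\mu F(\mu))$, which is less than (\ref{eq:floor}) when $\mu>\mu_F$. So the continuation is off the path. The price formulas are in Lemma~\ref{lem:basic}. \qed
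\end{proof}

\begin{proof}[Theorem~\ref{thm:mono}]
By Lemma~\ref{lem:upper}, the equilibrium for $\mu$ earns $W_\mu(p,t)$ for some pair $(p,t)$ feasible for $\mu$. This pair is also feasible for $\mu'$, since raising $\mu$ relaxes both $S(t,\mu)\ge0$ and (\ref{eq:feasible}). By Lemma~\ref{lem:lower}, every equilibrium for $\mu'$ earns at least
\[
W_{\mu'}(p,t)=W_\mu(p,t)+(\mu'-\mu)\big(Q^*_t-Q_t(p)\big).
\]
The last term is positive unless $p=p^*_{\le t}$. In that case both sides of (\ref{eq:feasible}) would vanish at $x=p$. The right side would have derivative zero there, while the left side has negative left derivative because $\mu<1$. So (\ref{eq:feasible}) would fail just below $p$, a contradiction. \qed
\end{proof}

\begin{remark}\label{rem:def}
\citet{ppt25} define ``sophisticated-focused'' by $p_2^\acc\ge t$ alone. On the path this agrees with Definition~\ref{def:focused}. If $t=0$, the revenue is $R^*$. If $p_2^\acc\ge t=1$, the accept price earns nothing, so an accept must have probability zero and the revenue is again $R^*$. Both cases are excluded by (\ref{eq:floor}).
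\end{remark}

\section{Long Horizon Analysis}
\label{sec:long}

Now let there be infinitely many rounds, with $0<\delta<1$ and $\mu<1$. We drop Assumption~\ref{ass:regular}. The distributions $F^S$ and $F^N$ may differ, but have a common support $V$. At a history where the seller's beliefs include naive types, let $\ell^N$ and $\h^N$ be the bottom and top of the naive support. \citet{ppt25} consider equilibria with the following properties at every such history.

\begin{property}[Naive-Justified Prices]\label{prop:a}
The seller's price lies in $[\ell^N,\h^N]$.
\end{property}

\begin{property}[Revenue Above Baseline]\label{prop:b}
The seller's expected discounted revenue from that history on is at least $\ell^N/(1-\delta)$.
\end{property}

\paragraph{Support Convention}
When a price at most $\h^N$ is accepted, the naive type $\h^N$, who would accept it, is taken to remain the top of the naive support. This follows from Bayes' rule unless the price is exactly $\h^N$ and that type has no mass. In particular it is automatic for finite $V$. In the exceptional case it is an assumption about where Property~\ref{prop:a} applies. The original proof relies on it without comment, when it uses Property~\ref{prop:a} to bound all prices that follow an accept. We make no claim without it.

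\begin{theorem}\label{thm:long}
Under the support convention, in every PBE satisfying Properties~\ref{prop:a} and~\ref{prop:b}, and for every $p\in V$, the seller's expected discounted revenue is at least
\[
\frac{\delta}{1-\delta}\;p\left(1-F\Big(\frac{p}{1-\delta}\Big)\right).
\]
\end{theorem}

\begin{proof}
We may assume that the bound is positive. Choose $0<a<p<b<p/(1-\delta)$. Naive buyers have positive mass in $[a,b)$ because $p\in V$, and above $b$ because $V$ has a point above $p/(1-\delta)$. Let the seller deviate by offering $b$, offering $a$ next if $b$ is rejected, and otherwise following the equilibrium.

If either offer is accepted, the resulting beliefs include naive types and have $\ell^N\ge a$. The sale occurs by round 2, so by Property~\ref{prop:b} the revenue conditional on it is at least $\delta a+\delta^2a/(1-\delta)=\delta a/(1-\delta)$.

Every buyer with $v>b/(1-\delta)$ accepts one of the two offers. A naive buyer accepts $b$. A sophisticated buyer who has rejected $b$ can accept $a$ and every later price. Along the way $\h^N\le b$ by the convention, so by Property~\ref{prop:a} no price exceeds $b$. Measured from round 2, this yields at least $(v-b)/(1-\delta)$. Rejecting $a$ yields at most $\delta v/(1-\delta)$, which is strictly less.

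The deviation, and hence the equilibrium, therefore earns at least $\frac{\delta}{1-\delta}\,a\,\big(1-F(b/(1-\delta))\big)$. Let $a\uparrow p$ and $b\downarrow p$, and use the right-continuity of $F$. \qed
\end{proof}

\end{document}
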